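# The Noisy Capacity of Skip-Sliding Window Codes with Long Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(L,J,W)$ skip-sliding window (SSW) code places at least $W$ ones in each of a series of length-$L$ windows spaced $J$ symbols apart. We study its capacity as $L\to\infty$ on any binary-input memoryless channel that is neither noiseless nor useless. We assume that $W/L$ tends to a limit strictly between the capacity-achieving input bias and $1$. For every $J$, with or without feedback, the capacity is $\Phi-\Theta(\min\{1/J,L^{-2/3}\})$, where $\Phi$ is the value of a two-variable concave program. If $J\gg L^{2/3}$ and $L$ is within $o(L)$ of a multiple of $J$, we find the constant of the second term in closed form, and feedback does not change it. If $J\ll L^{2/3}$ and there is no feedback, the constant is independent of $J$ and is given, up to an explicit factor, by a one-parameter Gaussian variational problem. Consequently, on each such channel and for long enough windows, skip $L-1$ beats subblock codes, while every skip below a constant times $L^{2/3}$ loses to them.

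## I. Introduction

Constrained codes restrict the sequences that may enter a channel [2]. When a receiver draws its power from the signal [3], the restriction is a lower bound on the number of ones in certain windows. *Subblock-energy constraint* (SEC) codes impose it on disjoint windows [4], and *sliding window constraint* codes impose it on all windows [5], [6]. Wu, Tandon, Varshney and Motani [1] introduced *skip-sliding window* (SSW) codes, whose windows advance by a skip $J$. The two older families are the cases $J=L$ and $J=1$.

They computed noiseless capacities and found that overlapping windows can help: the $(8,7,7)$ code has a larger capacity than the $(8,8,7)$ SEC code. For the binary symmetric channel (BSC) and the binary erasure channel (BEC), they derived lower bounds from Mrs. Gerber's Lemma and from [7]. For upper bounds they used the noiseless capacity and, when $J$ divides $L$, the SEC capacity. Their bounds show that the advantage of overlap survives very weak noise.

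Noisy constrained capacities are difficult in general. Good numerical bounds exist for constraints with few states [8], and some runlength constraints have been solved with feedback [9], [10]. For long SEC windows, the loss relative to an average energy constraint is $O((\log L)/L)$ [4]. To our knowledge, the order of the loss has not been determined for overlapping windows on a noisy channel.

This paper treats long windows at any fixed noise level. The channel has binary input and is neither noiseless nor useless, and $W/L$ tends to a limit strictly between the capacity-achieving bias and $1$. Under these assumptions we prove the following.

1. For every skip, with or without feedback, the capacity falls short of an explicit quantity $\Phi$ by $\Theta(\min\{1/J,L^{-2/3}\})$ (Theorem 1).
2. If $J\gg L^{2/3}$ and $L$ is within $o(L)$ of a multiple of $J$, the shortfall is $(\kappa+o(1))/J$ with an explicit $\kappa$, with or without feedback (Theorem 2).
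3. If $J\ll L^{2/3}$ and there is no feedback, the shortfall is asymptotic to a constant times $L^{-2/3}$. After rescaling, this constant depends on the channel only through one correlation coefficient (Theorem 3).
4. An SSW code can beat the SEC code only if $J$ is at least of order $L^{2/3}$. For $L^{2/3}\ll J\ll L$ we give an asymptotically sharp criterion (Corollary 1).

The proofs follow one idea. A good code must produce outputs that look independent, and it cannot afford much excess weight. Its window weights therefore barely fluctuate, so its output lacks variance in one direction per window. This costs a constant per window. An excess weight $d$ frees the fluctuations on time scales below $d^2$, at a total cost of order $d/L+1/d^2$ per symbol. The best $d$ has order $L^{1/3}$.

Several ingredients have precedents. Comparing the output of a good code with a product law follows [11], [12]. That a noisy constant-composition block has bounded divergence from a product law is known in various forms [13]–[16], and Lemma 2 is the version needed here. The boundary surgery in Lemma 6 is adapted from the theory of random surfaces [17], and its continuity step is similar to [18]. The same cube-root balance occurs for random walks penalized by their area [19].

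Section II sets up the problem, and Section III develops the tools. Sections IV, V and VI treat arbitrary, long and short skips. Section VII compares SSW and SEC codes, and Section VIII concludes.

## II. Skip-Sliding Window Codes over Noisy Channels

Logarithms are natural, $h$ is the binary entropy function, and $(s,t]$ denotes $\{s+1,\dots,t\}$.

**Definition 1.** Let $1\le J\le L$. *Window* $k$ is $(kJ,kJ+L]$, and *period* $k$ is $(kJ,(k+1)J]$. The *slack* $s_k$ of a binary word is its weight on window $k$ minus $W$. A word of length $L+kJ$ is *valid* if $s_0,\dots,s_k\ge0$.

The channel is memoryless, with output densities $f_0,f_1$ on an arbitrary alphabet. We assume
$$\varepsilon:=\int\min\{f_0,f_1\}\in(0,1).$$

**Definition 2.** $C=C(L,J,W)$ is the supremum of rates achievable with valid codewords and vanishing average error probability. The feedback capacity $C_{\rm fb}\ge C$ is defined likewise, except that each input may depend on earlier outputs. The transmitted word must still be valid.

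Valid words can be concatenated by separating them with between $L$ and $2L$ ones, so that each word starts on a period boundary. The coding theorem for the resulting super-letters gives
$$C\ge\limsup_{n\to\infty}\frac1nI(X^n;Y^n)\tag{1}$$
for any random valid words $X^n$. We always let $n\to\infty$ before $L\to\infty$, so terms bounded in $n$ are negligible.

Let $Q_a$ have density $f_a=(1-a)f_0+af_1$. Let $I(a)$ be the mutual information of a Bernoulli$(a)$ input, and let $a^*$ maximize it. We use the standard identities
$$-I''(a)=\int\frac{(f_1-f_0)^2}{f_a}\ge4(1-\varepsilon)^2,\qquad D(Q_x\|Q_a)=I(a)+I'(a)(x-a),\tag{2}$$
for $0<a<1$ and $x\in\{0,1\}$. The second extends to $a=1$ when $I'(1)$ is finite.

**Standing assumption.** The channel is fixed, $L\to\infty$, and $W/L\to\omega\in(a^*,1)$. The skip $J=J(L)$ is arbitrary unless stated otherwise.

Define
$$v=\omega(1-\omega),\quad\lambda=-I'(\omega),\quad F=-I''(\omega),\quad\rho=\sqrt{vF},\quad\kappa=\frac{-\log(1-\rho^2)-\rho^2}{2}.\tag{3}$$
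Since $1-\rho^2=\int f_0f_1/f_\omega\ge\varepsilon$, we have $0<\rho<1$.

The function
$$g=\omega+\frac{f_1-f_0}{Ff_\omega}$$
is bounded and satisfies $E[g(Y)\mid X=x]=x$. Let $\nu(a)$ be the affine function with $\nu(x)=\operatorname{Var}(g(Y)\mid X=x)$ for $x=0,1$. Under $Q_a$, the variable $g(Y)$ has mean $a$ and variance $\nu(a)+a(1-a)$. At $a=\omega$ this variance is $1/F$, so $\nu(\omega)=(1-\rho^2)/F$.

Write $L=mJ+r$ with $0\le r<J$. Each period splits into a *heavy segment*, consisting of its first $r$ positions, and a *light segment*. Away from the ends of the word, position $i$ lies in $c_i$ windows, where $c_i=m+1$ on heavy segments and $c_i=m$ on light ones.

**Definition 3.** Let
$$\Phi=\max\Big\{\frac rJI(\alpha)+\frac{J-r}{J}I(\beta):\ \alpha,\beta\in[0,1],\ (m+1)r\alpha+m(J-r)\beta\ge W\Big\}.$$
Let $a_i$ equal the optimal $\alpha$ on heavy segments and the optimal $\beta$ on light ones. Put $\lambda_L=-I'(W/L)$.

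**Lemma 1.**

(a) The $a_i$ exceed $a^*$ and sum to $W$ over each window. There is $\gamma\in[\lambda_L/(m+1),\lambda_L/m]$ such that $a_i$ maximizes $I(a)+\gamma c_ia$ on $[0,1]$. Moreover, $|I(x)-I(a_i)|=O(|x-a_i|)$ uniformly in $x\in[0,1]$.

(b) $\Phi-I(W/L)=\Theta\big(r(J-r)/L^2\big)$. If $J=o(L)$, then $a_i\to\omega$ uniformly and
$$\Phi-I(W/L)=(1+o(1))\frac{\lambda^2r(J-r)}{2FL^2}.$$

*Proof.* (a) The constraint is active because $W/L>a^*$, and it is strictly feasible. It therefore has a positive Lagrange multiplier $\gamma$. If $r=0$, then $\beta=W/L$ and $\gamma=\lambda_L/m$. Otherwise $a^*<\beta\le W/L\le\alpha$, so
$$\gamma m=-I'(\beta)\le\lambda_L\le-I'(\alpha)\le\gamma(m+1).$$
By concavity, the chord slopes of $I$ from $a_i$ are at most $I(a_i)/a_i$. If $I'(1)$ is finite, they are at least $I'(1)$. If not, the bound $-I'(a_i)\le2\lambda_L$ keeps $a_i$ away from $1$, and the slopes are at least $-I(a_i)/(1-a_i)$.

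(b) Let $I^*(t)=\max_a\{I(a)+ta\}$. By (2), its derivative is Lipschitz. Its second derivative is continuous near $\lambda$ and equals $1/F$ there. With $\phi=r/J$, put
$$\begin{aligned}\Gamma(t)&=\phi I^*(t(m+1))+(1-\phi)I^*(tm)-I^*(tL/J)\\&=\int_0^t(I^*)''(tm+y)\min\{(1-\phi)y,\ \phi(t-y)\}\,dy.\end{aligned}$$
By duality, $\Phi=\min_{t\ge0}\{I^*(tL/J)-tW/J+\Gamma(t)\}$, attained at $\gamma$. The first two terms sum to at least $I(W/L)$, with equality at $t_0=\lambda_LJ/L$. Hence
$$\Gamma(\gamma)\le\Phi-I(W/L)\le\Gamma(t_0).$$
For $t\in\{\gamma,t_0\}$ we have $t=\Theta(J/L)$, and $[tm,t(m+1)]$ contains $\lambda_L$. So $(I^*)''$ is bounded below on a fixed fraction of this interval. The kernel in the integral is at least $\phi(1-\phi)\min\{y,t-y\}$ and integrates to $\phi(1-\phi)t^2/2$. This gives the order.

If $J=o(L)$, the interval shrinks to $\lambda$ and $t\sim\lambda J/L$, which gives the remaining claims. ∎

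## III. Coding and Converse Tools

We repeatedly use the joint lower semicontinuity of relative entropy under weak convergence [20], and the resulting lower semicontinuity of mutual information.

### A. Blocks of prescribed weight

If $X$ is supported on words of length $n$ and weight $w$, then
$$I(X;Y)=nI(w/n)-D(P_Y\|Q_{w/n}^{\,n}).\tag{4}$$
Let $d(n,w)$ be this divergence when $X$ is uniform on all such words. Call a word *$K$-straight* if, for every $j$, its prefix of length $j$ has weight within $K\sqrt n$ of $jw/n$.

**Lemma 2.**

(a) $d(n,w)\le1/\varepsilon$ for all $n$ and $w$.

(b) If $n\to\infty$ and $w/n\to\omega$, then $d(n,w)\le\kappa+o(1)$.

(c) Let $K\ge3$ and $\delta=4e^{-K^2/4}$. If $X$ is uniform on the $K$-straight words of weight $w$, the divergence in (4) is at most $(d(n,w)+h(\delta))/(1-\delta)$.

*Proof.* Put $a=w/n$. We may assume $0<a<1$. Let $\hat a_j$ be the fraction of ones remaining after $j$ bits of a uniform word have been revealed.

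(a) The channel is a degraded version of the BEC with erasure probability $\varepsilon$, so it suffices to treat that BEC. The hypergeometric variance formula gives $\operatorname{Var}\hat a_j\le a(1-a)/(n-j)$. Given that $k$ bits are unerased, the chain rule and the bound $D\le\chi^2$ show that the divergence is at most
$$\sum_{j<k}\frac1{n-j}\le\frac n{n-k+1}.$$
Since $n-k$ is Binomial$(n,\varepsilon)$, the right side has mean at most $1/\varepsilon$.

(b) Let $T$ be the weight of an i.i.d. Bernoulli$(a)$ input. By Bayes' rule, the likelihood ratio in (4) is $P(T=w\mid Y)/P(T=w)$. The denominator is $(1+o(1))(2\pi nv)^{-1/2}$.

Given $Y$, the variable $T$ is a sum of independent Bernoulli variables with means $p_i=af_1(Y_i)/f_a(Y_i)$. Put $M_Y=\sum p_i$ and $V_Y=\sum p_i(1-p_i)$. The local limit theorem for Bernoulli sums [21] states that, with an absolute implied constant,
$$P(T=w\mid Y)=(2\pi V_Y)^{-1/2}e^{-(w-M_Y)^2/(2V_Y)}+O(1/V_Y).$$

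Under any fixed input of weight $w$, both $M_Y$ and $V_Y$ are sums of bounded independent terms. Direct calculation gives
$$EM_Y=w,\qquad\operatorname{Var}M_Y\sim nv\rho^2(1-\rho^2),\qquad EV_Y\sim nv(1-\rho^2).$$
The log-likelihood ratio therefore converges in law to $-\frac12\log(1-\rho^2)-\frac12\rho^2\zeta^2$, with $\zeta$ standard normal. This limit has mean $\kappa$.

The ratio is bounded above when $V_Y\ge EV_Y/2$. The complementary event has exponentially small probability, and on it the ratio is $O(\sqrt n)$. Fatou's lemma proves (b).

(c) For $j\le n/2$, the sequence $\hat a_j$ is a martingale with increments at most $2/n$. The prefix deviation equals $(n-j)(a-\hat a_j)$. Azuma's maximal inequality, applied from both ends, shows that the fraction $\delta'$ of words that are not $K$-straight is at most $\delta<1/2$.

Write $P_Y=(1-\delta')P'+\delta'P''$ accordingly. Revealing the mixture component increases the average divergence by at most $h(\delta')$. Hence $(1-\delta')D(P'\|Q_a^n)\le d(n,w)+h(\delta')$. ∎

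Put $\kappa_K=(\kappa+h(\delta))/(1-\delta)$. We allow $K=\infty$, meaning no restriction, with $\kappa_\infty=\kappa$. If $a\to\omega$ and $w-na=o(n)$, Taylor's theorem gives
$$nI(w/n)=nI(a)+I'(a)(w-na)-\Big(\frac{\rho^2}2+o(1)\Big)\frac{(w-na)^2}{vn}.\tag{5}$$

The block weights can themselves carry information. For a random vector $\xi\in\mathbb R^d$ and an independent standard Gaussian vector $\zeta$, define
$$Z_\xi=\rho\xi+\sqrt{1-\rho^2}\,\zeta,\qquad\mathcal D(\xi)=D(Z_\xi\|\zeta).$$
When $E|\xi|^2<\infty$, expanding the Gaussian density gives
$$\mathcal D(\xi)=d\kappa+\frac{\rho^2}2E|\xi|^2-I(\xi;Z_\xi).\tag{6}$$

**Lemma 3.** Take a fixed number $d$ of blocks with lengths $n_e\to\infty$, and numbers $a_e\to\omega$. Let their random weights satisfy $w_e-n_ea_e=o(n_e)$ uniformly. Suppose that the vector with entries $(w_e-n_ea_e)/\sqrt{vn_e}$ converges to a square-integrable $\xi$, in law and in second moment. Given the weights, fill the blocks independently with uniform $K$-straight words. Then
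$$I(X;Y)\ge\sum_e\big[n_eI(a_e)+I'(a_e)E(w_e-n_ea_e)\big]-\mathcal D(\xi)-d(\kappa_K-\kappa)-o(1).$$

*Proof.* Write $I(X;Y)=I(w;Y)+I(X;Y\mid w)$. Bound the second term using (4), (5) and Lemma 2.

For the first term, consider the statistics $\sqrt{F/n_e}\sum_{i\in e}(g(Y_i)-a_e)$. By the central limit theorem applied conditionally on $X$, the normalized weights and these statistics converge jointly to $(\xi,Z_\xi)$. Hence $\liminf I(w;Y)\ge I(\xi;Z_\xi)$. Now apply (6). ∎

### B. Outputs of good codes

For a code of length $n$ with a uniform message, let $\bar s$ be the expected slack averaged over all windows. Define
$$\bar D=\frac1nD\Big(P_{Y^n}\Big\|\prod_iQ_{a_i}\Big).$$
We call $\prod_iQ_{a_i}$ the *reference law*.

**Lemma 4.** We have $C_{\rm fb}\le\Phi$. For each large $L$ there is a feedback code of length $n\ge L^2$ with
$$\bar D+\frac\gamma J\bar s\le\Phi-C_{\rm fb}+L^{-2}.\tag{7}$$
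The same holds for codes without feedback, with $C$ in place of $C_{\rm fb}$.

*Proof.* By (2) and Lemma 1, $D(Q_x\|Q_{a_i})\le I(a_i)-\gamma c_i(x-a_i)$ for $x=0,1$. Also, $\sum_ic_i(X_i-a_i)$ differs from $\sum_ks_k$ by a term bounded in $n$. With $M$ denoting the message, the chain rule gives
$$I(M;Y^n)+n\bar D=\sum_iE\,D(Q_{X_i}\|Q_{a_i})\le n\Phi-\gamma\sum_kEs_k+O_L(1).$$
Apply Fano's inequality to codes approaching capacity. ∎

Fix such a code for each $L$. Since $\gamma/J\ge\lambda_L/(2L)$, inequality (7) bounds both $\bar D$ and $\bar s/L$.

To examine the code locally, fix a sufficiently large constant $R$. Move the origin to a uniformly random multiple of $J$ that leaves at least $RL$ symbols after it. The reference law is invariant under this shift, and the laws below include the shift. For $A\subseteq(0,RL]$, let $D_A$ be the divergence of $(Y_i)_{i\in A}$ from the reference law.

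**Lemma 5.** Let $\Delta\to\infty$ with $\Delta\bar D=O(1)$. Let $A\subseteq(0,RL]$ be a union of periods with $|A|=O(\Delta)$.

(a) $D_A\le(1+o(1))|A|\bar D$. Each window in $(0,RL]$ has $Es_k\le(1+o(1))\bar s$.

(b) For deterministic nonempty $B\subseteq A$, the variables $|B|^{-1/2}\sum_{i\in B}(X_i-a_i)$ are tight.

(c) Fix $d$ and take deterministic vectors $b_i\in\{-1,0,1\}^d$ for $i\in A$. Suppose that
$$\frac1\Delta\sum\nu(a_i)b_ib_i^{\mathsf T}\to\Sigma_0,\qquad\frac1\Delta\sum\big(\nu(a_i)+a_i(1-a_i)\big)b_ib_i^{\mathsf T}\to\Sigma_1.$$
Put
$$Z=\Delta^{-1/2}\sum b_i(g(Y_i)-a_i),\qquad Z_{\rm in}=\Delta^{-1/2}\sum b_i(X_i-a_i).$$
Under the reference law, $Z\Rightarrow\mathcal N(0,\Sigma_1)$. Under the code, $Z-Z_{\rm in}\Rightarrow\mathcal N(0,\Sigma_0)$. Without feedback, this last convergence also holds conditionally on the input, in probability.

In particular, with or without feedback, if $Z_{\rm in}\to0$ in probability then
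$$\liminf|A|\bar D\ge D\big(\mathcal N(0,\Sigma_0)\,\|\,\mathcal N(0,\Sigma_1)\big).\tag{8}$$

*Proof.* (a) Before shifting, put $d_i=E\,D(P_{Y_i|Y^{i-1}}\|Q_{a_i})$, so that $\sum d_i=n\bar D$. By the chain rule and convexity, the divergence on any set is at most the sum of its $d_i$. Each position lies in at most $|A|/J$ shifts of $A$, and there are $(1-o(1))n/J$ shifts. Averaging and using convexity again gives the first claim. The second follows because slacks are nonnegative.

(b) Let $\mathcal A$ be the event $|\sum_B(g(Y_i)-a_i)|>t\sqrt{|B|}$. By Hoeffding's inequality its reference probability $Q(\mathcal A)$ is at most $2e^{-ct^2}$, for some $c>0$. Data processing gives
$$P(\mathcal A)\le\frac{D_A+\log2}{\log(1/Q(\mathcal A))},$$
which is uniformly small for large $t$.

Even with feedback, the variables $g(Y_i)-X_i$ are bounded martingale differences for the filtration generated by the shift, the message and the outputs. Their sum over $B$ thus has second moment $O(|B|)$. Subtracting proves (b).

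(c) Under the reference law, use the ordinary central limit theorem. Under the code, the martingale $Z-Z_{\rm in}$ has increments $O(\Delta^{-1/2})$ and predictable covariance $\Delta^{-1}\sum\nu(X_i)b_ib_i^{\mathsf T}$. Since $\nu$ is affine and $b_i$ takes at most $3^d$ values, (b) shows that this covariance tends to $\Sigma_0$ in probability. These two conditions imply asymptotic normality by the martingale central limit theorem [22, Ch. 3].

Without feedback, the summands are independent given the input, so the ordinary theorem applies conditionally. Finally, (8) follows from (a), data processing and lower semicontinuity. ∎

## IV. Capacity for Arbitrary Skips

**Theorem 1.** Under the standing assumption, both $\Phi-C$ and $\Phi-C_{\rm fb}$ are
$$\Theta\big(\min\{1/J,\ L^{-2/3}\}\big),$$
uniformly over $1\le J\le L$.

*Proof.* It suffices to treat an arbitrary sequence $J(L)$, since the worst $J$ may be chosen for each $L$.

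*Achievability.* Let $\Pi(t)=\sum_{i=1}^ta_i$, extended to all integers by periodicity of the $a_i$. Give each segment $(t,t']$ the weight $\lfloor\Pi(t')\rfloor-\lfloor\Pi(t)\rfloor$, and fill the segments independently and uniformly. Since $\Pi(kJ+L)=\Pi(kJ)+W$, every window has weight exactly $W$.

Each segment weight is the floor or ceiling of $\Pi(t')-\Pi(t)$. By Lemmas 1(a) and 2(a), each segment loses $O(1)$ nats relative to its sum of $I(a_i)$. Thus (1) gives $C\ge\Phi-O(1/J)$.

For $J\le L^{2/3}$, use instead blocks of length $\Delta=\lceil L^{2/3}\rceil$. Put $\omega'=(W+6\sqrt\Delta+2)/L$. Let the cumulative weight at time $k\Delta$ be $\lfloor k\Delta\omega'\rfloor$, and fill the blocks with independent uniform $3$-straight words.

The cumulative weight at every time $t$ is within $3\sqrt\Delta+1$ of $t\omega'$, so any $L$ consecutive symbols contain at least $W$ ones. Lemma 2 gives
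$$C\ge I(\omega')-O(1/\Delta)=I(W/L)-O(L^{-2/3}).$$
By Lemma 1(b), $\Phi-I(W/L)=O(L^{-2/3})$ in this range.

*Converse.* Put $\Delta=J\lceil L^{2/3}/J\rceil$. It has order $\max\{J,L^{2/3}\}$ and is at most $L$ for large $L$. Suppose that $\Phi-C_{\rm fb}=o(1/\Delta)$ along a subsequence. Then (7) gives
$$\Delta\bar D\to0,\qquad\bar s=o(L/\Delta)=o(\sqrt\Delta).$$

Apply Lemma 5(c) with $b_i=-1$ on $(0,\Delta]$, $b_i=1$ on $(L,L+\Delta]$, and $b_i=0$ elsewhere. Let $A$ consist of the periods meeting these intervals. Then $Z_{\rm in}=(s_{\Delta/J}-s_0)/\sqrt\Delta$, which tends to zero in probability.

Summing over one period, we have
$$L-W=\sum c_i(1-a_i)\le\frac{2L}J\sum(1-a_i).$$
Since $a_i>a^*$, any subsequential limits of the two variances satisfy $\Sigma_1-\Sigma_0\ge a^*(1-\omega)>0$. The right side of (8) is then positive and the left side is zero, a contradiction. ∎

## V. Capacity for Long Skips

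**Theorem 2.** Suppose in addition that $J/L^{2/3}\to\infty$ and $\min\{r,J-r\}=o(L)$. Then
$$C=\Phi-\frac{\kappa+o(1)}J,\qquad C_{\rm fb}=\Phi-\frac{\kappa+o(1)}J.$$

The second hypothesis holds whenever $J$ divides $L$ or $J=o(L)$. For $r>0$, the code of Theorem 1 fixes two weights per period. The proof below shows that only one has to be paid for.

*Proof.* Passing to subsequences, assume that $r/J\to\phi\in[0,1]$ and that $m$ is constant or tends to infinity. If $m$ is constant, then $\phi\in\{0,1\}$. In either case, $a_i\to\omega$ on all but an $o(1)$ fraction of each period. Fix a large integer $N$.

*Converse.* Theorem 1 and (7) give $J\bar D=O(1)$ and $\bar s=O(L/J)=o(\sqrt J)$. We apply Lemma 5(c) with $\Delta=J$, choosing the coordinates of $Z_{\rm in}$ to be slacks or differences of slacks, divided by $\sqrt J$. Then $Z_{\rm in}\to0$ in probability and $\Sigma_0=(1-\rho^2)\Sigma_1$. If $\Sigma_1$ is nonsingular, the right side of (8) equals $d\kappa$.

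If $m$ is constant, use the indicators of windows $0,\dots,N-1$, which lie in $N+m$ periods. The matrix $F\Sigma_1$ is the Gram matrix of the indicators of the real intervals $[k,k+m+\phi]$. These are linearly independent. Hence $\liminf(N+m)J\bar D\ge N\kappa$.

If $m\to\infty$, use the indicator of window $k+1$ minus that of window $k$, for $k=i+jm$ and $0\le i,j<N$. Draw period $i+jm$ as the interval $[i,i+1]$ in row $j$. The chosen functions lie in $(N+1)^2$ periods and converge to
$$\mathbf 1_{[i+\phi,\,i+1+\phi]\times\{j+1\}}-\mathbf 1_{[i,\,i+1]\times\{j\}}.$$
These limits are linearly independent, as one sees from the lowest row of a vanishing combination. Hence $\liminf(N+1)^2J\bar D\ge N^2\kappa$.

Letting $N\to\infty$ and using (7) gives $\liminf J(\Phi-C_{\rm fb})\ge\kappa$.

*Achievability.* If $r=0$, use the first code of Theorem 1. The linear terms in (5) telescope, and Lemma 2(b) bounds the loss by $\kappa+o(1)$ per period.

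Now let $r>0$. For bounded random integers $U_k$, prescribe cumulative weights at the segment boundaries by
$$H(kJ)=\lfloor\Pi(kJ)\rfloor+U_k,\qquad H(kJ+L)=H(kJ)+W,\qquad k\in\mathbb Z.\tag{9}$$
A segment $(t,t']$ receives weight $H(t')-H(t)$, and every window has weight $W$.

Relative to $U=0$, the heavy segment of period $k$ gains $U_{k-m}-U_k$ ones, and the light segment gains $U_{k+1}-U_{k-m}$. The rounding errors have the same difference form. The linear terms in (5) therefore telescope separately over heavy and light segments. It remains to choose $U$.

*Case 1: $\phi\in\{0,1\}$.* One type of segment has length $r_0=o(J)$. Call these segments short and the others long. The short segments link the indices $k$ into chains of step $m$ or $m+1$.

Cut each chain into runs of $N$ segments, and set $U=0$ at the ends of each run. This fixes the total weight of the run to within one of its sum of $a_i$. Fill the $Nr_0$ positions of each run with an independent uniform word of that weight. By Lemmas 1(a) and 2(a), a run loses $O(1)$ nats, with a constant independent of $N$.

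These words determine all the $U_k$, with $|U_k|\le Nr_0$ and $EU_k^2=O(Nr_0)$. Both bounds are $o(J)$. So the weights that (9) assigns to long segments are feasible, and their quadratic terms in (5) have mean $o(1)$. Fill the long segments independently and uniformly given those weights. We have
$$I(X;Y)\ge I(X_{\rm short};Y_{\rm short})+I(X_{\rm long};Y_{\rm long}\mid X_{\rm short}).$$
By Lemma 2(b), the loss per period is at most $\kappa+O(1/N)+o(1)$.

*Case 2: $0<\phi<1$.* Here $m\to\infty$. Arrange the indices in rows of length $m$, and tile all but an $o(1)$ fraction of them by $N\times N$ boxes. Set $U=0$ except at the $(N-2)^2$ interior indices of each box. Different boxes then affect disjoint sets of segments.

For one box, map a real vector $V$ on the interior indices to its differences along the affected segments. Divide these differences by $\sqrt\phi$ on heavy segments and by $\sqrt{1-\phi}$ on light ones. The map is injective because $V$ vanishes on the boundary. Choose $V$ Gaussian so that its image $\xi$ is standard Gaussian on the range of the map.

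Let $U$ be $\sqrt{vJ}\,V$ rounded to integers, replaced by zero if $\max|V_k|>J^{1/4}$. Do this independently in each box, and fill the segments uniformly given their weights.

If a box affects $d$ segments, then $Z_\xi$ has variance $1$ in $(N-2)^2$ directions and variance $1-\rho^2$ in the orthogonal ones. Thus $\mathcal D(\xi)=(d-(N-2)^2)\kappa$. Each unaffected segment loses at most $\kappa+o(1)$. By Lemma 3, the loss per period is at most
$$2\kappa-(1-2/N)^2\kappa+o(1).$$

In both cases, letting $N\to\infty$ gives $\limsup J(\Phi-C)\le\kappa$. ∎

## VI. Capacity for Short Skips

### A. A Gaussian variational problem

Cut the time axis into rows of length $L$. After centering and scaling, the cumulative weight becomes a surface that increases from row to row. Its horizontal increments are block weights and its vertical increments are slacks.

**Definition 4.** An *$N$-surface* is a random real array $(u_{ij})_{0\le i,j\le N}$ that is nondecreasing in $j$. For $0\le i,j<N$, put $\xi_{ij}=u_{i+1,j}-u_{ij}$ and $\sigma_{ij}=u_{i,j+1}-u_{ij}$. For $\mu>0$, the *cost* of the surface is
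$$\mathcal E(u)=\mathcal D(\xi)+\mu\sum_{i,j}E\sigma_{ij}.$$
Define
$$\psi_\rho(\mu)=\sup_N\inf_u\frac{\mathcal E(u)}{N^2},\qquad\Lambda(\rho)=\sup_{\mu>0}\mu^{-2/3}\psi_\rho(\mu).$$

These quantities depend on the channel only through $\rho$. The zero surface shows that $\psi_\rho(\mu)\le\kappa$. To build codes, we need surfaces that fit together.

**Lemma 6.** For every $\eta>0$ there are $N$, a slope $b>0$, and a bounded $N$-surface such that $u_{ij}=bj$ on the boundary of the square and $\mathcal E(u)\le(\psi_\rho(\mu)+\eta)N^2$.

*Proof.* Write $\psi=\psi_\rho(\mu)$.

*Step 1: an ergodic surface.* Take $N$-surfaces of cost at most $(\psi+1/N)N^2$. View their increments from a uniformly random site at distance at least $\sqrt N$ from the boundary. By the argument of Lemma 5(a), the cost on each fixed $M\times M$ square is at most $(\psi+o(1))M^2$.

For a scalar $Z$, the variational formula for relative entropy gives $D(Z\|\zeta)\ge EZ^2/4-\frac12\log2$. Hence $E\xi_{00}^2$ and $E\sigma_{00}$ are bounded, and the increment fields are tight. A subsequential limit is a stationary field of increments of a surface on $\mathbb Z^2$. By lower semicontinuity, its cost on every $M\times M$ square is at most $\psi M^2$.

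For a stationary real field, the relative entropy per site with respect to an i.i.d. law exists and equals the supremum of the normalized divergences on squares. For a mixture of stationary fields, it is the average over the components [23, Ch. 15]. So some ergodic component of our increment field has cost per site at most $\psi$. We keep that component.

*Step 2: flatness.* The sums of $\xi$ along two adjacent rows differ by a difference of two values of $\sigma$. The limiting row average of $\xi$ is therefore invariant under both shifts, and so it is constant. The same holds for column averages of $\sigma$.

Subtract $iE\xi_{00}$ from $u_{ij}$, which by (6) does not increase the cost. Then add $\tau j$ for a small $\tau>0$, at a cost of $\mu\tau$ per site. Normalize so that $u_{00}=0$, and let $b=E\sigma_{00}\ge\tau$. The $L^1$ ergodic theorem gives
$$\max_{0\le i,j\le N}E|u_{ij}-bj|=o(N).\tag{10}$$

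*Step 3: fixing the boundary.* Put $q_{ij}=\tau\min\{i,j,N-i,N-j\}$ and
$$u'_{ij}=\operatorname{median}\{bj-q_{ij},\ u_{ij},\ bj+q_{ij}\}.$$
All three arguments are nondecreasing in $j$. So $u'$ is a bounded $N$-surface with the required boundary values, and its vertical increments sum to $bN^2$.

By (10), $u'$ differs from $u$ at $o(N^2)$ sites in expectation. Also $|\xi'_{ij}|\le\max\{|\xi_{ij}|,\tau\}$, and the $\xi_{ij}^2$ are identically distributed and integrable. Hence $E|\xi'-\xi|^2=o(N^2)$, and the quadratic term in (6) changes by $o(N^2)$.

For the information term, split the Gaussian noise into independent parts carrying fractions $1-\theta$ and $\theta$ of its variance. Send $\rho\xi'$ through the first part and $\rho(\xi-\xi')$ through the second. The two outputs sum to $Z_\xi$, so $I(\xi;Z_\xi)$ is at most the sum of the two mutual informations. Since adding independent noise cannot decrease differential entropy, we obtain
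$$I(\xi;Z_\xi)\le I(\xi';Z_{\xi'})+\frac{N^2}2\log\frac1{1-\theta}+\frac{\rho^2E|\xi-\xi'|^2}{2\theta(1-\rho^2)}.$$
Let $N\to\infty$ and then $\theta\to0$. This gives $\limsup\mathcal E(u')/N^2\le\psi+\mu\tau$. Choose $\tau<\eta/\mu$. ∎

### B. The capacity

**Theorem 3.** Under the standing assumption, the capacity without feedback satisfies the following.

(a) If $J$ divides $L$ and $\lambda\sqrt v\,J^{3/2}/L\to\mu\in(0,\infty)$, then
$$C=I(W/L)-\frac{\psi_\rho(\mu)+o(1)}J.$$

(b) We have $0<\Lambda(\rho)<\infty$. If $J=o(L^{2/3})$, and in particular if $J=1$, then
$$C=I(W/L)-\big(\Lambda(\rho)+o(1)\big)\Big(\frac{\lambda^2v}{L^2}\Big)^{1/3}.$$

*Proof.* We use a block length $\Delta$ with $\lambda\sqrt v\,\Delta^{3/2}/L\to\mu$. In (a), take $\Delta=J$. In (b), fix an arbitrary $\mu>0$. In both cases $\Phi-I(W/L)=o(1/\Delta)$ and $\gamma/J\sim\lambda/L$.

*Converse.* Take $\Delta$ to be a multiple of $J$, and use the codes of Lemma 4 without feedback. Theorem 1 gives $\Delta\bar D=O(1)$ and $\bar s=O(\sqrt\Delta)$. Fix $N$ and define
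$$t_{ij}=i\Delta+jL,\qquad u^L_{ij}=\frac1{\sqrt{v\Delta}}\sum_{t=1}^{t_{ij}}(X_t-a_t),\qquad0\le i,j\le N.$$
The horizontal increments of $u^L$ are tight by Lemma 5(b).

In (a), each vertical increment is a slack divided by $\sqrt{v\Delta}$. In (b), it differs from such a quantity by two sums of fewer than $J$ terms $X_t-a_t$, divided by $\sqrt{v\Delta}$. Since $J=o(\Delta)$, Lemma 5(b) shows that this difference tends to zero in probability. Hence, along a subsequence, $u^L$ converges in law to an $N$-surface $u$. By Fatou's lemma,
$$E\sigma_{ij}\le\liminf\frac{\bar s}{\sqrt{v\Delta}}.$$

The $N^2$ blocks $(t_{ij},t_{i+1,j}]$ with $0\le i,j<N$ are disjoint. They are covered by periods of total length $(1+o(1))N^2\Delta$. On each block, form $\sqrt{F/\Delta}\sum(g(Y_t)-a_t)$. By Lemma 5(c), this vector converges to $\zeta$ under the reference law. Under the code it converges to $Z_\xi$, because without feedback the limiting noise is independent of the input. Thus
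$$\mathcal D(\xi)\le\liminf N^2\Delta\bar D.$$

Combine the last two bounds with (7). The argument applies to every subsequence and every $N$, so
$$\liminf\Delta\big(I(W/L)-C\big)\ge\psi_\rho(\mu).\tag{11}$$

*Achievability.* Now take $\Delta=L/\ell$ with $\ell$ an integer, and place block boundaries at $t_k=\lfloor k\Delta\rfloor$. Then $t_{k+\ell}=t_k+L$. Take $N$, $b$ and $u$ from Lemma 6.

Arrange the indices $k$ in rows of length $\ell$. Tile all but the last fewer than $N$ columns by $N\times N$ boxes. In each box use an independent copy of $u$, and set $U_k=u_{ij}-bj$ at the index with local coordinates $(i,j)$. Set $U_k=0$ elsewhere. The boundary values and monotonicity give $b+U_{k+\ell}-U_k\ge0$ for all $k$.

In (a), put $K=\infty$ and $e=0$. In (b), fix $K\ge3$ and put $e=\lceil2K\sqrt{\Delta+1}\rceil$. Prescribe the cumulative weights
$$H(t_k)=\big\lfloor t_k\omega'+\sqrt{v\Delta}\,U_k\big\rfloor,\qquad\omega'=\frac{W+e+b\sqrt{v\Delta}}L.$$
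Given these weights, fill the blocks with independent uniform $K$-straight words.

We have $H(t_k+L)-H(t_k)\ge W+e$, which proves validity in (a). Blocks $k$ and $k+\ell$ have equal length, so the linear interpolant of $H$ satisfies the same inequality at all times. In (b), the actual cumulative weight is within $e/2$ of this interpolant. Hence any $L$ consecutive symbols contain at least $W$ ones.

Apply Lemma 3 to each box, with all $a_e$ equal to $\omega'$. The linear terms telescope. The blocks outside the boxes form a vanishing fraction, and each loses $O(1)$ nats. Also $I(W/L)-I(\omega')\sim\lambda(e+b\sqrt{v\Delta})/L$. Letting $\eta\to0$ in Lemma 6 gives
$$\limsup\Delta\big(I(W/L)-C\big)\le\begin{cases}\psi_\rho(\mu)&\text{in (a)},\\ \psi_\rho(\mu)+\kappa_K-\kappa+2\mu K/\sqrt v&\text{in (b)}.\end{cases}\tag{12}$$
Together with (11), this proves (a).

For (b), let $x_L=(I(W/L)-C)\,(L^2/(\lambda^2v))^{1/3}$, which does not depend on $\mu$. Then $\Delta(I(W/L)-C)=(1+o(1))\mu^{2/3}x_L$. Since (11) holds for every $\mu$, we get $\liminf x_L\ge\Lambda(\rho)$.

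In (12), take $K=\mu^{-1/6}$ and let $\mu\to0$. Both $\kappa_K-\kappa$ and $\mu K$ are $o(\mu^{2/3})$, so $\limsup x_L\le\Lambda(\rho)$. Theorem 1 shows that the limit is positive and finite. ∎

## VII. Comparison with Subblock Codes

Let $C_{\rm sec}=C(L,L,W)$. Theorem 2 gives
$$C_{\rm sec}=I(W/L)-\frac{\kappa+o(1)}L.\tag{13}$$
Overlap has two opposing effects. If $J$ does not divide $L$, some positions serve more windows than others, and favoring ones there gains $\Phi-I(W/L)$. On the other hand, more windows suppress more fluctuations.

**Corollary 1.** Under the standing assumption, there are constants $c,c'>0$ such that (a)–(c) hold for all large $L$.

(a) If $J\le cL^{2/3}$, then $C_{\rm fb}<C_{\rm sec}$.

(b) If $Jr(J-r)\ge c'L^2$, then $C>I(W/L)>C_{\rm sec}$.

(c) $C(L,L-1,W)>C_{\rm sec}$, and the difference is $\Theta(1/L)$.

(d) Suppose that $L^{2/3}\ll J\ll L$ and $Jr(J-r)/L^2\to x\in[0,\infty]$. Then eventually $C>C_{\rm sec}$ if $x>2F\kappa/\lambda^2$, and eventually $C_{\rm fb}<C_{\rm sec}$ if $x<2F\kappa/\lambda^2$.

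*Proof.* In (a), the gain $\Phi-I(W/L)$ is $O(c^2L^{-2/3})$ by Lemma 1(b). For small $c$, the loss in Theorem 1 exceeds it by order $L^{-2/3}$, which dominates the loss in (13).

In (b), the gain is at least of order $c'/J$, while the loss is $O(1/J)$.

In (c), we have $r=1$, so the gain is $\Theta(1/L)$. By Theorem 2, the losses at skips $L-1$ and $L$ differ by $o(1/L)$.

In (d), Lemma 1(b), Theorem 2 and (13) show that both $J(C-C_{\rm sec})$ and $J(C_{\rm fb}-C_{\rm sec})$ tend to $\lambda^2x/(2F)-\kappa$. ∎

Part (c) is the long-window form of the $(8,7,7)$ example in [1], and it does not require weak noise.

### A. Numerical results

For the BEC with erasure probability $\varepsilon$,
$$\lambda=(1-\varepsilon)\log\frac\omega{1-\omega},\qquad\rho^2=1-\varepsilon,\qquad\kappa=\frac{\varepsilon-1-\log\varepsilon}2.$$
For the BSC with crossover probability $p<1/2$, put $q=p+(1-2p)\omega$. Then
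$$\lambda=(1-2p)\log\frac q{1-q},\qquad\rho^2=\frac{(1-2p)^2v}{q(1-q)}.$$
For both channels, the standing assumption on the weight is $1/2<\omega<1$. The table gives the asymptotic constants at $\omega=3/4$, in nats.

| Channel | $\lambda$ | $\rho^2$ | $\kappa$ | Threshold $2F\kappa/\lambda^2$ |
|---|---|---|---|---|
| BEC$(0.1)$ | 0.989 | 0.900 | 0.701 | 6.89 |
| BEC$(0.5)$ | 0.549 | 0.500 | 0.097 | 1.71 |
| BSC$(0.1)$ | 0.678 | 0.571 | 0.138 | 1.83 |

When $J$ divides $L$, the SEC upper bound of [1] accounts for a loss of order $1/L$. By Theorem 1, the true loss is larger by a factor of order $\min\{L/J,L^{1/3}\}$.

## VIII. Conclusion

For long windows with an active weight constraint, the capacity of SSW codes on noisy binary-input channels changes behavior at skips of order $L^{2/3}$. Above this scale, each window costs a constant number of nats. Below it, the loss has order $L^{-2/3}$ whatever the skip. Feedback changes neither order.

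Some constants remain open. We have characterized $\Lambda(\rho)$ but have no closed form for it. Only the order of the loss is proved in three cases: with feedback when $J=O(L^{2/3})$, when $J$ has order $L^{2/3}$ and does not divide $L$, and when both $r$ and $J-r$ are proportional to $L$.
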